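\documentclass[10pt,fleqn]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ppp}{\mathcal{P}}
\newcommand{\aaa}{\mathcal{A}}
\newcommand{\vvv}{\mathcal{V}}
\newcommand{\sss}{\mathcal{S}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\dist}{\operatorname{dist}_1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\px}{\vect{x}}
\newcommand{\py}{\vect{y}}
\newcommand{\pz}{\vect{z}}
\newcommand{\pu}{\vect{u}}
\newcommand{\pp}{\vect{p}}
\newcommand{\pa}{\vect{a}}
\newcommand{\pb}{\vect{b}}
\newcommand{\pe}{\vect{e}}
\newcommand{\pX}{\vect{X}}
\newcommand{\eps}{\varepsilon}
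\newcommand{\peps}{\vect{\varepsilon}}

\begin{document}

\title{Nearly Euclidean Preferences:\\ The Cost of Having More Voters than Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The $d$-dimensional error of a preference profile is the least number of swaps of adjacent alternatives
  after which the preferences can be represented by Euclidean distances in~$\R^d$.
  It is zero whenever there are at most $d$~voters.
  For every $d\ge 1$ and every number $n>d$ of voters, we determine the worst-case error up to absolute constant factors,
  provided that the number~$m$ of alternatives is sufficiently large in terms of~$n$.
  It is $\Theta(m^2/n)$ for $n=d+1$, and $\Theta\bigl(km^2/\log(2n/k)\bigr)$ for $n=d+k$ with $k\ge 2$.
  Thus one extra voter costs about a $1/n$~fraction of a single ranking, while two already cost about a $1/\log n$~fraction.
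  The upper bounds hold for every~$m$.
\end{abstract}

\section{Introduction}\label{sec:intro}
In the Euclidean model of preferences, voters and alternatives are points of~$\R^d$, and each voter ranks the alternatives from the nearest to the farthest.
A basic question is how many voters with arbitrary preferences a given dimension can accommodate.
Bogomolnaia and Laslier~\cite{BoLa} prove that $d$~voters always fit.
They also give two profiles that do not, one with $d+1$~voters and $2^{d+1}$~alternatives and one with $d+2$~voters and $d+2$~alternatives.
Bulteau and Chen~\cite{BuCh} complete the picture in the plane:
they give an explicit embedding for two voters, and verify by computer that three voters fit as long as there are at most seven alternatives.
So, if the number of alternatives is unrestricted, the guarantee for $d$~voters can be extended only by allowing errors.
We ask how many errors are needed.

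Thorburn et al.~\cite{ThPoVe} point to the number of swaps that make a profile Euclidean as the natural measure of error.
This number is hard to compute, since for $d\ge2$ it is already hard to decide whether it is zero~\cite{Peters},
and they study instead the error for one random voter who arrives after the embedding has been fixed.
In the related setting of triplet comparisons within a single point set, Arvanitakis et al.~\cite{ArChLu} show that
reducing the dimension by a large constant factor can force nearly half of the comparisons to fail.
Neither work determines the error when the number of voters is close to the dimension.
For $n=d+k$ voters and $m$~alternatives, ignoring $k$~voters costs at most $k\binom m2$ swaps.
Cloning the alternatives in the two profiles of Bogomolnaia and Laslier forces $\Omega(m^2/4^{n})$ swaps for $k=1$ and $\Omega(m^2/n^2)$ swaps for $k=2$.

We find the order of the worst case for all $n>d\ge 1$, when $m$ is sufficiently large in terms of~$n$; Table~\ref{tab:results} lists the bounds.
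They show that the guarantee for $d$~voters almost extends to $d+1$~voters, and that the cost then jumps.
From $d+2$~voters on, the best embedding improves on ignoring the extra voters by a logarithmic factor, and in the worst case by no more.

Section~\ref{sec:defi} fixes the notation and states three known tools.
Section~\ref{sec:upper} constructs the embeddings.
Sections~\ref{sec:one} and~\ref{sec:more} construct profiles that match them, for $d+1$~voters and for more voters, respectively.
Section~\ref{sec:conclude} lists open questions.

\begin{table}[h]
  \centering\renewcommand{\arraystretch}{1.5}
  \begin{tabular}{l|l|l|l}
    Number of voters & Worst-case error & Fraction of all comparisons & Reference\\\hline
    $n\le d$ & $0$ & $0$ & \cite{BoLa}; also \cite{BuCh} for $d=2$\\
    $n=d+1$ & $\Theta(m^2/n)$ & $\Theta(1/n^2)$ & Theorems~\ref{thm:up1} and~\ref{thm:low1}\\
    $n=d+k$, $k\ge 2$ & $\Theta\bigl(\frac{km^2}{\ln(2n/k)}\bigr)$ & $\Theta\bigl(\frac{k}{n\ln(2n/k)}\bigr)$ & Theorems~\ref{thm:upk} and~\ref{thm:lowk}
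  \end{tabular}
  \caption{Worst-case error in dimension~$d$. The hidden constants are absolute.
  The upper bounds hold for all~$m$, the lower bounds for all $m\ge m_0(n)$.}
  \label{tab:results}
\end{table}

\section{Definitions and notations}\label{sec:defi}
We write $[t]\coloneqq\{1,\dots,t\}$.
A \emph{profile}~$\ppp$ consists of a set~$\aaa$ of $m$~alternatives, a set $\vvv=\{v_1,\dots,v_n\}$ of voters,
and a strict linear order~$\succ_i$ on~$\aaa$ for each voter~$v_i$.
The \emph{rank} $\rk_i(a)\in[m]$ is the position of~$a$ in~$\succ_i$; the favorite has rank~$1$.
Vectors are bold, and $\px[i]$ is the $i^{\text{th}}$ coordinate of~$\px$.
The Euclidean norm is $\|\cdot\|$, and $\dist(\px,Z)\coloneqq\inf_{\py\in Z}\|\px-\py\|_1$ is the $\ell_1$-distance to a set~$Z$.
For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator norm and the Frobenius norm.

\begin{definition}[Errors]
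  An \emph{error} of a map $E\colon\aaa\cup\vvv\to\R^d$ is a triple $(i,a,b)$ with
  \[a\succ_i b \quad\text{and}\quad \|E(a)-E(v_i)\|\ge\|E(b)-E(v_i)\|.\]
  Let $\err_d(\ppp)$ be the least number of errors of such a map,
  and let $\err_d(n,m)$ be the maximum of $\err_d(\ppp)$ over all profiles with $n$~voters and $m$~alternatives.
\end{definition}

A profile is \emph{$d$-Euclidean} if $\err_d(\ppp)=0$.
A small generic perturbation of~$E$ gives each voter pairwise different distances and creates no new error.
Hence $\err_d(\ppp)$ is the least number of adjacent swaps that make $\ppp$ $d$-Euclidean.

\paragraph{Three tools.}
The following known results are used in Section~\ref{sec:more}. In them, $C,c>0$ are absolute constants.
\begin{itemize}
\item[(T1)] \emph{Sudakov's inequality}~\cite[Theorem~3.18]{LeTa}.
  If $\pz_1,\dots,\pz_K\in\R^\ell$ have pairwise distances at least~$\rho$ and $\vect\theta$ is a standard Gaussian vector,
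  then $\rho\sqrt{\ln K}\le C\,\Ex\max_j\langle\vect\theta,\pz_j\rangle$.
\item[(T2)] \emph{The Sauer--Shelah lemma}~\cite{Sauer}.
  If a family of subsets of a $t$-element set shatters no set of more than $D$~elements, then it has at most $\sum_{j\le D}\binom tj$ members.
  For $D=t/10$ this sum is at most~$2^{0.47t}$, by the entropy bound.
\item[(T3)] \emph{A small-ball inequality}~\cite{LMOT}, in the form of~\cite[Corollary~2.4]{RuVe}.
  If $\peps$ is a uniformly random sign vector, then for every matrix $H\neq0$ and every vector~$\pz$,
  \[\Pr\bigl[\|H\peps-\pz\|<\tfrac12\|H\|_F\bigr]\le 2\exp\bigl(-c\|H\|_F^2/\|H\|^2\bigr).\]
\end{itemize}

\section{Embeddings with few errors}\label{sec:upper}
Both embeddings in this section use distant voters, as does the two-voter embedding of Bulteau and Chen~\cite[Theorem~1]{BuCh}.
Since $\|\px+R\pp\|^2=\|\px\|^2+2R\langle\px,\pp\rangle+R^2\|\pp\|^2$,
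a voter at $-R\pp$ prefers $a$ to~$b$ whenever $\langle E(a),\pp\rangle<\langle E(b),\pp\rangle$, once $R$ is large enough.
We say that such a voter \emph{reads} the linear function $\langle\cdot,\pp\rangle$.

\begin{theorem}\label{thm:up1}
  If $d\ge1$ and $n=d+1$, then $\err_d(n,m)\le m^2/n$ for all~$m$.
\end{theorem}
\begin{proof}
  The first $d$~voters will read the coordinates.
  Each alternative will give up one coordinate, where this is cheap, to satisfy the last voter.

  For each $i\in[d]$, independently pick a uniformly random cut $t_i\in\{\frac12,\frac32,\dots,m+\frac12\}$.
  Let $\beta_i(a)$ be the number of integers strictly between $t_i$ and $\rk_i(a)$, and let $i(a)\in[d]$ minimize $\beta_i(a)$.
  For $j\in[m-1]$, at least $j+1$ of the $m+1$ possible cuts give $\beta_i(a)<j$. Hence
  \[\Ex\,\beta_{i(a)}(a)\le\sum_{j=1}^{m-1}(1-j/m)^d\le\frac m{d+1}.\]
  Fix cuts with $\sum_a\beta_{i(a)}(a)\le m^2/n$.

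  Let $s_i(a)\in\{-1,1\}$ be the sign of $\rk_i(a)-t_i$. For a small $\eta>0$, define
  \[E(a)[i]\coloneqq\begin{cases}s_i(a)+\eta\,\rk_i(a)&\text{if }i\ne i(a),\\ s_i(a)\,z(a)&\text{if }i=i(a),\end{cases}\]
  where $z(a)>0$ is chosen so that $\|E(a)\|^2=d-1+\rk_n(a)/(2m)$.
  For $\eta=0$ this means $z(a)^2=\rk_n(a)/(2m)\in(0,\frac12]$.
  So we can choose $\eta<1/(4m)$ such that every $z(a)$ exists and is less than~$\frac34$.

  Place $v_n$ at the origin, where she has no error, and let $v_i$ read the $i^{\text{th}}$ coordinate for $i\in[d]$.
  If $(i,a,b)$ is an error, then $E(a)[i]\ge E(b)[i]$.
  This requires $a$ and~$b$ to be on the same side of~$t_i$, and the one farther from~$t_i$ must have given up coordinate~$i$.
  Thus there are at most $\sum_a\beta_{i(a)}(a)$ errors.
\end{proof}

For more voters, we save dimensions through linear relations.
The next lemma uses exponentially distributed cuts, a device familiar from random partitions of metric spaces~\cite{Bartal}.

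\begin{lemma}\label{lem:relation}
  For any $s\ge2$ voters there are nonzero reals $c_1,\dots,c_s$ and vectors $\pu(a)\in\R^s$, $a\in\aaa$, with $\sum_ic_i\,\pu(a)[i]=0$ for all~$a$,
  such that at most $6m^2/\ln s$ triples $(i,a,b)$ satisfy both $a\succ_ib$ and $\pu(a)[i]\ge\pu(b)[i]$.
\end{lemma}
\begin{proof}
  Independently pick uniform signs~$\sigma_i$ and cuts $t_i\in[0,m]$ with $\Pr[t_i\le t]=s^{(t/m-1)/2}$ for $0\le t\le m$.
  Put $c_i\coloneqq\sigma_i3^{-i}$.
  Call $i$ \emph{active} for~$a$ if $\rk_i(a)>t_i$; this has probability at least~$s^{-1/2}$.
  Call $a$ \emph{regular} if both signs occur among its active indices.
  The probability that $a$ is irregular is at most
  \[2\bigl(1-s^{-1/2}/2\bigr)^s\le2e^{-\sqrt s/2}\le 2/\sqrt s\le2/\ln s.\]

  By default, let $\pu(a)[i]$ be $1+\eta\,\rk_i(a)$ if $i$ is active for~$a$, and $\eta\,\rk_i(a)$ otherwise.
  If $a$ is irregular, change $\pu(a)[1]$ so that the relation holds, and put $J(a)\coloneqq\emptyset$.
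  If $a$ is regular, let $j$ be the first active index whose sign differs from that of the first active index,
  and let $J(a)$ be the set of active indices before~$j$.
  Change all coordinates in~$J(a)$ to the common value~$z(a)$ for which the relation holds.
  For $\eta=0$, the coordinates outside~$J(a)$ contribute a nonzero number of sign~$\sigma_j$ and of absolute value less than $\frac32\cdot3^{-j}$.
  The sum $\sum_{i\in J(a)}c_i$ has sign~$-\sigma_j$ and absolute value at least $3\cdot3^{-j}$.
  So $0<z(a)<\frac12$ for $\eta=0$, and we can fix $\eta>0$ with $\eta m<z(a)<1$ for all regular~$a$.

  Suppose that $a\succ_ib$ and $\pu(a)[i]\ge\pu(b)[i]$. By construction, one of the following holds.
  \begin{itemize}
  \item[--] $i=1$, and $a$ or $b$ is irregular. The expected number of such triples is at most $2m^2/\ln s$.
  \item[--] $i\in J(b)$ and $t_i<\rk_i(a)<\rk_i(b)$.
    For a given~$b$ there are at most $\sum_{i\in J(b)}(\rk_i(b)-t_i)$ such triples.
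    Condition on the signs and on the set of indices active for~$b$, which together determine~$J(b)$.
    For an active~$i$, the probability that $\rk_i(b)-t_i\ge t$ is then at most $s^{-t/(2m)}$, so the mean of $\rk_i(b)-t_i$ is at most $2m/\ln s$.
    Moreover, $|J(b)|\ge r$ requires the first $r$~active indices to have the same sign, so $\Ex|J(b)|\le\sum_{r\ge1}2^{1-r}=2$.
    Summing over~$b$ gives at most $4m^2/\ln s$ triples in expectation.
  \end{itemize}
  Some choice of signs and cuts therefore achieves the bound.
\end{proof}

\begin{theorem}\label{thm:upk}
  If $d,k\ge1$ and $n=d+k$, then $\err_d(n,m)\le18\,km^2/\ln(2n/k)$ for all~$m$.
\end{theorem}
\begin{proof}
  If $k>n/2$, the trivial bound $n\binom m2\le km^2$ suffices.
  Otherwise, apply Lemma~\ref{lem:relation} to $k$~disjoint groups of $s\coloneqq\lfloor n/k\rfloor\ge2$ voters,
  and put $\pu(a)[i]\coloneqq\rk_i(a)$ for each remaining voter~$v_i$.
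  The resulting vectors $\pu(a)\in\R^n$ satisfy $k$~independent linear relations, which define a subspace~$U$ isometric to~$\R^d$.
  Place $a$ at~$\pu(a)$, and let $v_i$ read the restriction of the $i^{\text{th}}$ coordinate to~$U$.
  This gives at most $6km^2/\ln s$ errors, and $\ln(2n/k)\le\ln(2s+2)\le3\ln s$.
\end{proof}

\section{Profiles with \texorpdfstring{$d+1$}{d+1} voters and many errors}\label{sec:one}
In this section, we reduce lower bounds to a geometric problem, and then solve that problem for $n=d+1$.
For voter positions $\pp_1,\dots,\pp_n\in\R^d$, define the affine map $\Lambda\colon\R^d\times\R\to\R^n$ and the \emph{distance surface}~$S$ by
\begin{equation}\label{eq:lift}
  \Lambda(\px,s)[i]\coloneqq s-2\langle\px,\pp_i\rangle+\|\pp_i\|^2,\qquad S\coloneqq\{\Lambda(\px,\|\px\|^2)\mid\px\in\R^d\}.
\end{equation}
This is the usual lifting to a paraboloid: $S$ consists of all possible vectors of squared distances to the voters.
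A \emph{rescaling} is a map $g\colon\R^n\to\R^n$ with $g(\py)[i]=g_i(\py[i])$,
where each $g_i$ is an increasing, piecewise linear bijection of~$\R$ with finitely many pieces.

\begin{lemma}\label{lem:transfer}
  Let $\pX$ be a random vector in $[-L,L]^n$, where $L>0$.
  Suppose that $\Ex\dist(\pX,g^{-1}(S))\ge D>0$ for every distance surface~$S$ of $n$~points in~$\R^d$ and every rescaling~$g$.
  Then $\err_d(n,m)\ge Dm^2/(10L)$ for all sufficiently large~$m$.
\end{lemma}
\begin{proof}
  Let $q\coloneqq\lfloor m/2\rfloor$, $\Delta\coloneqq2L/(q-1)$, and $t_j\coloneqq-L+(j-1)\Delta$ for $0\le j\le q+1$.
  Fix a sequence in $[-L,L]^n$ whose empirical distributions converge weakly to the law of~$\pX$; almost every independent sample will do.
  Our profile has $q$~\emph{markers}, with score vectors $(t_j,\dots,t_j)$ for $j\in[q]$,
  and $m-q$~\emph{test alternatives}, whose score vectors~$\px(a)$ are the first $m-q$ terms of the sequence.
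  Voter~$v_i$ ranks all alternatives by increasing $i^{\text{th}}$ score, breaking ties arbitrarily.

  Take an optimal map~$E$ in which each voter has pairwise different distances.
  Let $S$ be its distance surface, and let $f_i(a)\coloneqq\|E(a)-E(v_i)\|^2$.
  Choose a rescaling~$g$ such that, for $j\in[q]$, $g_i(t_j)$ is the $j^{\text{th}}$ smallest value of~$f_i$ on the markers,
  and such that all values of~$f_i$ lie between $g_i(t_0)$ and $g_i(t_{q+1})$.
  For a test alternative~$a$, put $\py(a)\coloneqq g^{-1}(f_1(a),\dots,f_n(a))\in g^{-1}(S)$.

  Suppose that $v_i$ prefers $\alpha$~markers to~$a$, while $\alpha'$~markers are closer to her than~$a$.
  Then she has at least $|\alpha-\alpha'|$ errors between $a$ and the markers.
  Also, $\px(a)[i]\in[t_\alpha,t_{\alpha+1}]$ and $\py(a)[i]\in[t_{\alpha'},t_{\alpha'+1}]$,
  so $|\px(a)[i]-\py(a)[i]|\le(|\alpha-\alpha'|+1)\Delta$.
  Summing over the voters and the test alternatives, the number of errors is at least
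  \[\sum_a\Bigl(\frac{\dist(\px(a),g^{-1}(S))}{\Delta}-n\Bigr)\ge(m-q)\Bigl(\frac{D-o(1)}{\Delta}-n\Bigr)=(1-o(1))\frac{Dm^2}{8L}.\]
  The $o(1)$ terms do not depend on~$E$.
  Indeed, distance functions are $1$-Lipschitz, and on a compact cube weak convergence is uniform over all $1$-Lipschitz functions.
\end{proof}

\begin{theorem}\label{thm:low1}
  If $d\ge1$ and $n=d+1$, then $\err_d(n,m)\ge m^2/(80n)$ for all $m\ge m_0(n)$.
\end{theorem}
\begin{proof}
  Let $\pX$ be uniform on $[-1,1]^n$, and fix $S$ and~$g$.
  Let $K$ be the closure of the convex set $\{\Lambda(\px,s)\mid s\ge\|\px\|^2\}$.
  If $\Lambda$ is bijective, then $S$ is the boundary of~$K$. Otherwise $K$ lies in a hyperplane.
  In both cases $g^{-1}(S)$ is contained in the boundary of $K'\coloneqq g^{-1}(K)$.

  Put $r\coloneqq1/(4n)$ and $Q_j(\px)\coloneqq\px+(-r,r)^j\times\{0\}^{n-j}$.
  Fix all coordinates of~$\px$ except the~$j^{\text{th}}$.
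  Since $g$ maps boxes to boxes and $K$ is convex, the values of~$\px[j]$ for which $Q_{j-1}(\px)$ meets~$K'$ form an interval.
  Passing to $Q_j(\px)$ extends this interval by at most~$r$ at each end.
  The values for which $Q_{j-1}(\px)\subseteq K'$ also form an interval, and passing to $Q_j(\px)$ shortens it by at most~$r$ at each end.
  So each step raises the probability that the box around~$\pX$ meets~$K'$ by at most~$r$,
  and lowers the probability that it is contained in~$K'$ by at most~$r$.
  The two events coincide for $j=0$. Hence
  \[\Pr[\,Q_n(\pX)\text{ meets }K'\text{ but is not contained in it}\,]\le2nr=\tfrac12.\]
  This event occurs whenever $\dist(\pX,g^{-1}(S))<r$, because the open box $Q_n(\pX)$ then contains a boundary point of~$K'$.
  Thus Lemma~\ref{lem:transfer} applies with $L=1$ and $D=r/2=1/(8n)$.
\end{proof}

\section{Profiles with at least \texorpdfstring{$d+2$}{d+2} voters and many errors}\label{sec:more}
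In this section, we show that Theorem~\ref{thm:upk} is tight for $k\ge2$.

\begin{theorem}\label{thm:lowk}
  There is an absolute constant $c>0$ such that if $d\ge1$, $k\ge2$ and $n=d+k$, then $\err_d(n,m)\ge c\,km^2/\ln(2n/k)$ for all $m\ge m_0(n)$.
\end{theorem}

For $k\ge 2$, every distance surface lies in a proper affine subspace.
We draw the scores of the test alternatives from the \emph{Laplace distribution}, which has density~$e^{-|t|}/2$.
The motivation is that its extreme order statistics are typically a constant apart, so that even outliers are costly to adjust.

\begin{theorem}\label{thm:laplace}
  There is an absolute constant $c_0\in(0,1)$ with the following property.
  If $\pX\in\R^n$ has independent Laplace coordinates, $W\subseteq\R^n$ is an affine subspace of codimension $\ell\ge1$, and $g$ is a rescaling,
  then $\Ex\dist(\pX,g^{-1}(W))\ge c_0\ell$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lowk}, assuming Theorem~\ref{thm:laplace}]
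  By~\eqref{eq:lift}, every distance surface lies in an affine subspace of codimension $\ell\coloneqq k-1\ge k/2$.
  Let $L\coloneqq\ln(2n/(c_0\ell))$, and obtain $\pX'$ from~$\pX$ by moving each coordinate to the nearest point of $[-L,L]$.
  Then $\Ex\|\pX-\pX'\|_1=ne^{-L}=c_0\ell/2$.
  So Lemma~\ref{lem:transfer} applies to~$\pX'$ with $D=c_0\ell/2\ge c_0k/4$.
  Finally, $L\le\ln(2n/k)+\ln(2/c_0)$, which is $O(\ln(2n/k))$ because $2n/k\ge2$.
\end{proof}

It remains to prove Theorem~\ref{thm:laplace}.
Write $Z\coloneqq g^{-1}(W)$ and $\pX[i]=\eps_iR_i$, where the $\eps_i$ are uniform signs, the $R_i$ are exponential with mean~$1$, and all are independent.
We will fix typical values of the~$R_i$.
We then show that there are few essentially different cheap moves, and that each of them brings few sign vectors onto~$Z$.
Throughout, $h\coloneqq1/100$ and $\delta\coloneqq10^{-3}$, and $\lambda\ge10^6$ is an absolute constant chosen at the end.
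We will take $c_0\coloneqq\lambda^{-2}$.

\paragraph{A normal form.}
The normalization below is the one that defines robust estimators of scatter~\cite{Maronna}.
It is also closely related to Forster's isotropic position~\cite{Forster}.

\begin{lemma}\label{lem:normal}
  After deleting coordinates on which $Z$ does not depend, and for a suitable new rescaling~$g$ with $g(\vect0)=\vect0$, we can write
  $Z=\{\py\mid\sum_ig_i(\py[i])\,\pe_i=\pb\}$ with unit vectors $\pe_i\in\R^\ell$ such that
  \begin{equation}\label{eq:iso}
    \sum_i\Ex[w_i^2]\,\pe_i\pe_i^{\top}=hI,\qquad\text{where } w_i\coloneqq\min\{g_i(R_i)-g_i(-R_i),\,1\}.
  \end{equation}
\end{lemma}
\begin{proof}
  By translating~$W$ we may assume $g(\vect0)=\vect0$.
  Write $W=\{\pu\mid\sum_i\pu[i]\,\pa_i=\pb_0\}$, where, after renumbering, $\pa_1,\dots,\pa_\ell$ is the standard basis of~$\R^\ell$.
  Delete the coordinates with $\pa_i=\vect0$.
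  The variable $D_i\coloneqq g_i(R_i)-g_i(-R_i)$ lies between two positive multiples of~$R_i$, so $\ln D_i$ is integrable.
  Let $\rho(t)\coloneqq t^2/2$ for $0\le t\le1$ and $\rho(t)\coloneqq\frac12+\ln t$ for $t\ge1$.
  For invertible $\ell\times\ell$ matrices~$M$, consider the continuous function
  \[\Phi(M)\coloneqq\sum_i\Ex\,\rho(\|M\pa_i\|D_i)-h\ln|\det M|.\]
  By Hadamard's inequality and $\rho(t)\ge\max\{0,\ln t\}$,
  \[\Phi(M)\ge\sum_{i\le\ell}\Bigl(\max\{0,\ln\|M\pa_i\|+\Ex\ln D_i\}-h\ln\|M\pa_i\|\Bigr).\]
  Each summand is bounded below and tends to infinity with $\|M\pa_i\|$.
  So $M$ is bounded on every sublevel set of~$\Phi$, and $\Phi(M)\ge-h\ln|\det M|$ keeps $\det M$ away from zero there.
  Hence $\Phi$ has a minimizer~$M$.

  Put $\pe_i\coloneqq M\pa_i/\|M\pa_i\|$ and $\pb\coloneqq M\pb_0$, and multiply $g_i$ by $\|M\pa_i\|$. This describes the same set~$Z$.
  For any matrix~$A$, the derivative of $\Phi((I+tA)M)$ at $t=0$ vanishes.
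  Since $t\rho'(t)=\min\{t^2,1\}$ is bounded, we may differentiate under the expectation, and obtain
  $\sum_i\Ex[w_i^2]\,\pe_i^\top A\pe_i=h\tr A$. This is~\eqref{eq:iso}.
\end{proof}

From now on $Z$ is in this form. By~\eqref{eq:iso}, $\sum_i\Ex w_i^2=h\ell$ and $\Ex w_i^2\le h$.
Define $\tau_i>0$ by $g_i(\tau_i)-g_i(-\tau_i)=1$.
Let $\gamma_i$ be the continuous function that agrees with~$g_i$ on $[-\tau_i,\tau_i]$ and is constant on either side of this interval.
Then $w_i=\gamma_i(R_i)-\gamma_i(-R_i)$.

Let $T\coloneqq\{i\mid R_i\ge\tau_i\}$ be the set of \emph{outliers}.
We have $w_i=1$ for $i\in T$, and so $\Pr[i\in T]=e^{-\tau_i}\le\Ex w_i^2$.
Let $\Pi$ be the orthogonal projection onto $\{\pe_i\mid i\in T\}^\perp$.
With $\xi$ denoting a standard Gaussian variable, we consider the following functions of the~$R_i$:
\begin{align*}
  Y&\coloneqq\sum_{i,j\in T,\ i\ne j}\langle\pe_i,\pe_j\rangle^2,&
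  B&\coloneqq\Pi\Bigl(\sum_{i\notin T}w_i^2\,\pe_i\pe_i^\top\Bigr)\Pi,\\
  F&\coloneqq\sum_ie^{-\lambda|R_i-\tau_i|},&
  G&\coloneqq\sum_i\sum_{x=\pm R_i}\Ex_\xi\sup_{y\in\R}\bigl(\xi(\gamma_i(y)-\gamma_i(x))-\lambda|y-x|\bigr).
\end{align*}
The first two measure how many directions the outliers and the other coordinates occupy.
The last two control the number of cheap moves.

\begin{lemma}\label{lem:means}
  There is an absolute constant~$C_1>0$, independent of~$\lambda$, such that
  \[\Ex Y\le h\,\Ex|T|,\quad \Ex\tr B\ge h\ell-\frac{\Ex|T|}{1-h},\quad \Ex\tr B^2\le(1+h)h\ell,\quad
    \Ex F\le\frac{3h\ell}\lambda,\quad \Ex G\le\frac{C_1\ell}\lambda.\]
\end{lemma}
\begin{proof}
  By independence and~\eqref{eq:iso}, $\Ex Y\le\sum_i\Pr[i\in T]\sum_j\Ex[w_j^2]\langle\pe_i,\pe_j\rangle^2=h\,\Ex|T|$.

  Let $B_0\coloneqq\sum_{i\notin T}w_i^2\pe_i\pe_i^\top$, so that $\Ex\tr B_0=h\ell-\Ex|T|$.
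  Since $\Pr[i\notin T]\ge1-h$, we have $\Ex[B_0\mid T]\preceq\frac h{1-h}I$.
  The projection $I-\Pi$ is determined by~$T$ and has rank at most~$|T|$.
  Hence $\Ex\tr((I-\Pi)B_0)\le\frac h{1-h}\Ex|T|$, which gives the second bound.
  For the third,
  \[\Ex\tr B^2\le\Ex\tr B_0^2\le\sum_i\Ex w_i^4+\sum_{i,j}\Ex[w_i^2]\,\Ex[w_j^2]\,\langle\pe_i,\pe_j\rangle^2\le h\ell+h^2\ell.\]
  The fourth follows from $\Ex e^{-\lambda|R_i-\tau_i|}\le e^{-\tau_i}\bigl(\frac1{\lambda-1}+\frac1{\lambda+1}\bigr)\le\frac3\lambda\Ex w_i^2$.

  For the last bound, fix $i$ and~$\xi$.
  Put $s\coloneqq|\xi|/\lambda$ and $\varphi\coloneqq s\gamma_i$, a nondecreasing function with total increase~$s$.
  The supremum in the definition of~$G$ is at most $\lambda\psi(x)$, where
  \[\psi(x)\coloneqq\sup_y\bigl(|\varphi(y)-\varphi(x)|-|y-x|\bigr).\]
  For an integer $j\ge0$, let $r_j\coloneqq\varphi(j+1+s)-\varphi(-j-1-s)\le s$, and suppose that $|x|\le j+1$.
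  If $y$ gives a positive value in~$\psi(x)$, then $|y-x|<|\varphi(y)-\varphi(x)|\le s$.
  So $|y|\le j+1+s$, and therefore $|y-x|<r_j$.
  It follows that $\psi(x)\le\varphi(x+r_j)-\varphi(x-r_j)$, and
  \[\int_{-j-1}^{j+1}\psi(x)\,dx\le2r_j\bigl(\varphi(j+1+r_j)-\varphi(-j-1-r_j)\bigr)\le2r_j^2.\]
  The Laplace density is at most $e^{-j}/2$ where $j\le|x|\le j+1$, so $\Ex\psi(\pX[i])\le\sum_je^{-j}r_j^2$.
  On the other hand, the disjoint events $j+1+s\le R_i<j+2+s$ show that
  \[s^2\,\Ex w_i^2=\Ex\bigl(\varphi(R_i)-\varphi(-R_i)\bigr)^2\ge\sum_je^{-j-2-s}r_j^2.\]
  Thus $\Ex\psi(\pX[i])\le e^{2+|\xi|}\xi^2\,\Ex[w_i^2]/\lambda^2$.
  Averaging over~$\xi$ and summing over~$i$ and both signs gives $\Ex G\le2\,\Ex[\xi^2e^{2+|\xi|}]\,h\ell/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
  Suppose, for a contradiction, that $\Ex\dist(\pX,Z)<\ell/\lambda^2$.

  \medskip\noindent\emph{Step 1: Fixing the magnitudes.}
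  We use the tensor power trick.
  Replace $Z$ by a large Cartesian power of itself, placing the vectors~$\pe_i$ of different copies in orthogonal subspaces,
  and let $\ell$ now denote the new codimension.
  The normal form is preserved.
  Each of $\dist(\pX,Z)$, $|T|$, $Y$, $\tr B$, $\tr B^2$, $F$ and~$G$ becomes a sum of independent copies of the original variable.
  By Lemma~\ref{lem:means} and the law of large numbers, the following hold with probability tending to~$1$.
  First, $\dist(\pX,Z)<\ell/\lambda^2$. Second,
  \begin{equation}\label{eq:FG}
    F\le\ell/\lambda\quad\text{and}\quad G\le2C_1\ell/\lambda.
  \end{equation}
  Third, according to whether $\Ex|T|\ge h\ell/2$ or not,
  \begin{itemize}
  \item[(a)] $|T|\ge h\ell/3$ and $Y\le2h|T|$, or
  \item[(b)] $\tr B\ge0.4h\ell$ and $\tr B^2\le2h\ell$.
  \end{itemize}
  So, with $\ell$ as large as we wish, we can fix values~$R_i$ that satisfy \eqref{eq:FG} and one of (a) and~(b), and for which the set
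  \[\sss\coloneqq\{\peps\mid\dist(\px,Z)<\ell/\lambda^2\text{ for }\px=(\eps_iR_i)_i\}\]
  contains at least half of all sign vectors. From now on, probabilities refer to~$\peps$ only.

  \medskip\noindent\emph{Step 2: There are few cheap moves.}
  For each $\peps\in\sss$, choose $\py\in Z$ with $\|\py-\px\|_1\le\ell/\lambda^2$, and put
  \[\vect\Gamma\coloneqq\sum_i\bigl(\gamma_i(\py[i])-\gamma_i(\px[i])\bigr)\pe_i,\qquad
    \mu_i\coloneqq g_i(\py[i])-\gamma_i(\py[i]),\qquad \pu[i]\coloneqq\frac{\eps_iw_i}2+\mu_i.\]
  We have $\gamma_i(\px[i])=\frac12(\gamma_i(R_i)+\gamma_i(-R_i))+\frac12\eps_iw_i$.
  So the equation of~$Z$ reads $\sum_i\pu[i]\,\pe_i=\pb'-\vect\Gamma$, where $\pb'$ does not depend on~$\peps$. Define
  \[N\coloneqq\{i\notin T\mid\mu_i\ne0\}\cup\{i\in T\mid\eps_i\mu_i<0\}.\]
  Then
  \begin{equation}\label{eq:u}
    \pu[i]=\eps_iw_i/2\ \text{ for } i\notin T\cup N,\qquad \eps_i\,\pu[i]\ge1/2\ \text{ for } i\in T\setminus N.
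  \end{equation}

  We first count the possible sets~$N$.
  If $\mu_i\neq0$, then $|\py[i]|>\tau_i$ and $\mu_i$ has the sign of~$\py[i]$.
  Hence every $i\in N$ satisfies $|\py[i]-\px[i]|\ge|R_i-\tau_i|$, and so $\sum_{i\in N}\lambda|R_i-\tau_i|\le\ell/\lambda$.
  The number of sets with this property is at most
  \[e^{\ell/\lambda}\prod_i\bigl(1+e^{-\lambda|R_i-\tau_i|}\bigr)\le e^{\ell/\lambda+F}\le e^{2\ell/\lambda}.\]
  Since $1\le t+e^{-t}$, we also get $|N|\le\ell/\lambda+F\le2\cdot10^{-6}\ell$.

  Next we cover the possible vectors~$\vect\Gamma$.
  Let $\vect\theta$ be a standard Gaussian vector in~$\R^\ell$.
  Each $\langle\vect\theta,\pe_i\rangle$ is a standard Gaussian variable, and each supremum in the definition of~$G$ is nonnegative.
  Adding and subtracting $\lambda\|\py-\px\|_1$ therefore gives
  \[\Ex_{\vect\theta}\max_{\peps\in\sss}\langle\vect\theta,\vect\Gamma\rangle\le\ell/\lambda+G\le(1+2C_1)\ell/\lambda.\]
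  Apply (T1) to a maximal $\delta\sqrt\ell$-separated subset of the vectors~$\vect\Gamma$.
  It shows that they are covered by at most $\exp(C_2\ell/\lambda^2)$ balls of radius~$\delta\sqrt\ell$,
  where $C_2$ is absolute and independent of~$\lambda$.

  By the pigeonhole principle, there are $\sss'\subseteq\sss$ and $\pz\in\R^\ell$ such that
  \begin{equation}\label{eq:large}
    \Pr[\sss']\ge\tfrac12\exp\bigl(-2\ell/\lambda-C_2\ell/\lambda^2\bigr),
  \end{equation}
  and such that all $\peps\in\sss'$ have the same set~$N$ and satisfy
  \begin{equation}\label{eq:ball}
    \Bigl\|\sum_i\pu[i]\,\pe_i-\pz\Bigr\|\le\delta\sqrt\ell.
  \end{equation}

  \medskip\noindent\emph{Step 3: Each move serves few sign vectors.}
  We show that $\Pr[\sss']\le2e^{-c_1\ell}$ for an absolute constant $c_1>0$ independent of~$\lambda$.

  \emph{Case (a).}
  Here $|T|\ge\ell/300$.
  The Gram matrix of $(\pe_i)_{i\in T}$ has squared Frobenius distance~$Y$ from the identity,
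  so at most $4Y\le0.08|T|$ of its eigenvalues are below~$\frac12$.
  By interlacing, the Gram matrix of $(\pe_i)_{i\in T\cup N}$ has at most $0.08|T|+|N|\le|T|/10$ such eigenvalues.
  Let $U\subseteq\R^{T\cup N}$ be the span of the corresponding eigenvectors, padded with zeros in the other coordinates.

  Fix the signs outside~$T$, and consider the members of~$\sss'$ with these signs, if there are any.
  Let $\pu_0$ be the vector~$\pu$ of one of them.
  For any other, $\pu-\pu_0$ is supported on $T\cup N$ by~\eqref{eq:u},
  and $\|\sum_i(\pu-\pu_0)[i]\,\pe_i\|^2\le4\delta^2\ell$ by~\eqref{eq:ball}.
  So some $\pu'\in\pu_0+U$ satisfies $\|\pu-\pu'\|^2\le8\delta^2\ell$.
  By~\eqref{eq:u}, we have $\eps_i\,\pu'[i]>0$ for all $i\in T$, with at most $|N|+32\delta^2\ell\le|T|/10$ exceptions.

  Now consider the family of sets $\{i\in T\mid\pu'[i]>0\}$, where $\pu'$ ranges over $\pu_0+U$.
  It shatters no set~$J$ with $|J|>\dim U$.
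  Indeed, some nontrivial combination $\sum_{i\in J}\alpha_i\pu'[i]$ is constant on $\pu_0+U$,
  so the traces $\{i\in J\mid\alpha_i>0\}$ and $\{i\in J\mid\alpha_i<0\}$ cannot both occur.
  By (T2), the family has at most $2^{0.47|T|}$ members.
  There are also at most $2^{0.47|T|}$ choices for the indices at which $\peps$ disagrees with a given member.
  Hence $\Pr[\sss']\le2^{-0.06|T|}\le2^{-\ell/5000}$.

  \emph{Case (b).}
  The eigenvalues of~$B$ above~$20$ sum to at most $(\tr B^2)/20\le0.1h\ell$.
  So the eigenvalues in $(0,20]$ sum to at least $0.3h\ell$.
  The span of their eigenvectors lies in the range of~$\Pi$.
  Let $\Pi'$ be the orthogonal projection onto the intersection of this span with $\{\pe_i\mid i\in N\}^\perp$.
  Then $\Pi'\pe_i=\vect0$ for all $i\in T\cup N$.
  The matrix~$H$ with columns $w_i\Pi'\pe_i$ satisfies $HH^\top=\Pi'B\Pi'$, and therefore
  \[\|H\|^2\le20\quad\text{and}\quad\|H\|_F^2\ge0.3h\ell-20|N|\ge\ell/400.\]
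  By \eqref{eq:u} and~\eqref{eq:ball}, every $\peps\in\sss'$ satisfies $\|H\peps-2\Pi'\pz\|\le2\delta\sqrt\ell<\frac12\|H\|_F$.
  Now (T3) gives $\Pr[\sss']\le2\exp(-c\ell/8000)$, with the constant~$c$ from (T3).

  \medskip
  Finally, choose $\lambda\ge10^6$ with $2/\lambda+C_2/\lambda^2<c_1$.
  For large~$\ell$, the bound of Step~3 contradicts~\eqref{eq:large}.
\end{proof}

\section{Conclusion}\label{sec:conclude}
Three questions remain.
First, our lower bounds need $m$ to be large in terms of~$n$, and we have not estimated~$m_0(n)$.
Some such condition is necessary, since the error is zero for $m\le d+1$~\cite{BoLa}.
How does the error grow in between?
The first step of this growth includes the question of Bulteau and Chen~\cite{BuCh} on four voters in dimension three, which our results do not decide.
Second, our constants are far from optimal, and the exact worst-case fraction of errors for three voters in the plane is not determined here.
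Third, the profiles of Section~\ref{sec:more} are highly structured.
What is the error of a uniformly random profile with $d+k$~voters?

\end{document}
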